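\documentclass[twocolumn]{autart}
\usepackage{amsmath,amssymb}
\usepackage{natbib}

\def\Real{\mathbb{R}}
\def\Complex{\mathbb{C}}
\def\LL{\mathcal{L}}
\def\bS{\boldsymbol{\mathrm S}}
\def\Hinfty{\boldsymbol{\mathrm H}_{\infty}}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\inte}{int}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\begin{document}
\begin{frontmatter}

\title{A classification of DC gain stability conditions for undirected cooperative
networks of stable scalar distributed-parameter systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
DC gains decide feedback stability for negative imaginary systems and also for positive
systems. This paper finds all classes with this property when the components are stable
scalar transfer functions with continuous frequency responses and positive DC gains, and
the coupling matrix is symmetric with nonnegative entries. The DC gain condition decides
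stability of every such network, along the homotopy that scales the coupling, if and only
if at each frequency the normalised responses lie in a half-plane region or in a convex
body whose boundary is invariant under $z\mapsto1/z$. The lower half-plane gives negative
imaginary systems and the unit disc gives positively dominated systems. The other bodies
form an infinite-dimensional family of further stability theorems. Integral quadratic
constraints (IQCs) with one multiplier per component are shown to be necessary and
sufficient, and chains are shown to be the worst networks.
\end{abstract}
\end{frontmatter}

\section{Introduction}

Negative imaginary systems model flexible structures with colocated force actuators and
position sensors. Their appeal is that a static test, independent of the number of modes,
settles feedback stability~\citep{LanPet08,LanChe17}. \citet{KPR18} extended the test to
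irrational transfer functions by means of integral quadratic constraints
(IQCs)~\citep{MegRan97}. In their result the negative imaginary property takes care of all
finite positive frequencies, and stability along a homotopy is then equivalent to
conditions on the DC and instantaneous gains.

Positive systems, and more generally positively dominated systems, have a DC gain test as
well~\citep{Ran15}. The two theories look unrelated. One restricts the phase and tolerates
arbitrarily sharp resonances, while the other restricts the gain and tolerates arbitrarily
long delays. This raises the converse question to~\citep{KPR18}: which classes of systems
have a DC gain test? Existing converse results fix a class, such as the negative imaginary
plants, and describe the controllers that stabilise it~\citep{KZL23}. Here the class
itself is the unknown.

The question is answered below for networks with symmetric, entrywise nonnegative coupling
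matrices, where both theories apply. The components are stable scalar transfer functions
that are continuous on the extended imaginary axis and may be irrational. They are drawn,
with repetitions, from a set called a library. For positive DC gains, the following
statements are proved to be equivalent (Theorem~\ref{thm:main}).
\begin{enumerate}
\item Every network that passes the DC gain test is stable.
\item Every chain that passes the DC gain test is stable.
\item At each frequency the values $g(j\omega)/g(0)$ lie in one of two half-plane regions,
or in a convex body whose boundary is invariant under $z\mapsto1/z$.
\item At each frequency these values lie in a half-plane region, or satisfy IQCs whose
multipliers depend on the component but not on the network.
\end{enumerate}
The bodies are parametrised by a free Lipschitz function, and each gives a different
maximal library (Theorem~\ref{thm:max}). Such libraries can mix resonances, notches and
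delays while being neither negative imaginary nor positively dominated.

The DC gains can be replaced by arbitrary positive ratings. The theorem is then an exact
criterion for stability of heterogeneous networks of unknown size and topology. Scalable
criteria of this kind, based on convex hulls of Nyquist plots or on local multipliers, were
developed in~\citep{LesVin06,LesVin10,JonKao10,PatVin17}. Those works supply sufficient
conditions and treat network structures that are not considered here. The present
contribution is the exact condition for undirected cooperative coupling, its geometric
form, and the reduction to chains.

Several tools in the proofs are standard. The separation argument is the one used for
losslessness of scalings~\citep{MSF97}, and the idea that a scaling bound becomes exact on
repeated copies of a system goes back to~\citep{BFT90}. Phases are realised by cyclic
covering graphs~\citep{GroTuc87}. Invariant regions for continued fractions are a
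classical way to exclude zeros, as in~\citep{HeiLie72}.

Section~\ref{sec:pre} sets up the problem. Sections~\ref{sec:suf}--\ref{sec:chain} prove
sufficiency, necessity and the reduction to chains at a single frequency.
Section~\ref{sec:lib} draws the conclusions for transfer functions, and
Section~\ref{sec:rec} relates them to the known theories. Examples and concluding remarks
follow.

\section{Notation and preliminaries}\label{sec:pre}

The imaginary unit is $j$, the spectral radius is $\rho(\cdot)$, and $|H|$ is the matrix
of moduli of the entries of $H$. Let $\bS$ be the set of scalar $g\in\Hinfty$ that are
continuous on $j\Real\cup\{\infty\}$ and satisfy $g(\bar s)=\overline{g(s)}$. A
\emph{library} is a subset $\LL\subset\bS$.

A \emph{coupling} is a symmetric matrix $A$ with nonnegative entries. It is a \emph{chain}
if $A_{ik}=0$ whenever $|i-k|\ne1$. A \emph{network} from $\LL$ is the positive feedback
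interconnection $[G,A]$ of a coupling $A$ of any size and $G=\diag(g_1,\dots,g_n)$, where
the $g_i\in\LL$ need not be distinct. It is \emph{stable} if $(I-GA)^{-1}\in\Hinfty$.

\begin{defn}
A library with $g(0)>0$ for all $g\in\LL$ has the \emph{DC gain property} if, for every
network from $\LL$, $[\tau G,A]$ is stable for all $\tau\in[0,1]$ exactly when
$\rho(G(0)A)<1$.
\end{defn}

The problem will be reduced to one about sets of complex numbers.

\begin{defn}
A set $Z\subset\Complex$ is \emph{safe} if $\det(I-DA)\ne0$ for every diagonal $D$ with
diagonal entries in $Z$ and every coupling $A$ with $\rho(A)<1$. It is \emph{chain-safe}
if this holds whenever $A$ is also a chain.
\end{defn}

A node whose entry in $D$ is zero can be deleted without changing the determinant or
increasing $\rho(A)$. Hence the point $0$ never affects safety. The chain with two nodes
shows that a chain-safe set satisfies
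\begin{equation}\label{eq:two}
zz'\notin(1,\infty)\qquad\text{for all }z,z'\in Z.
\end{equation}

\begin{defn}
A \emph{self-inverse body} is a compact convex set $K\subset\Complex$ with $0\in\inte K$
whose boundary is invariant under $z\mapsto1/z$. An \emph{admissible region} is a
self-inverse body or one of the half-plane regions
\[
H_\pm:=\{z:\pm\im z>0\}\cup[-1,1].
\]
\end{defn}

For a self-inverse body $K$ and $z\neq0$,
\begin{equation}\label{eq:inv}
z\in K\iff 1/z\notin\inte K .
\end{equation}
Moreover, $K$ contains $[-1,1]$ and the disc $|z|\le1/\kappa$, where
$\kappa:=\max_{z\in K}|z|$. Call a set \emph{one-sided} if it lies in the closed upper or
the closed lower half-plane. By \eqref{eq:two}, a one-sided chain-safe set lies in $H_+$
or $H_-$.

\begin{prop}\label{prop:par}
The self-inverse bodies are the sets bounded by the curves $e^{y(\alpha)+j\alpha}$,
$|\alpha|\le\pi$, with
\[
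y(\alpha)=\int_0^\alpha\tan\varphi(|\beta|)\,d\beta,
\]
where $\varphi:[0,\pi]\to(-\pi/2,\pi/2)$ is any $1$-Lipschitz function satisfying
$\int_0^\pi\tan\varphi=0$.
\end{prop}

\begin{pf}
For a continuous $2\pi$-periodic $y$, the curve is invariant under inversion exactly when
$y$ is odd. It bounds a convex set exactly when $u=e^{-y}$ satisfies $u''+u\ge0$ as a
distribution. If $y$ is odd, $e^{y}$ satisfies the same inequality. Then $y$ is both
semiconvex and semiconcave, so $y'$ is Lipschitz, and the two inequalities read
$|y''|\le1+y'^2$. With $\varphi=\arctan y'$ this is $|\varphi'|\le1$. The integral
condition says that $y(\pi)=0$. The steps can be reversed. \hfill$\qed$
\end{pf}

\section{Sufficient conditions}\label{sec:suf}

\begin{defn}
A \emph{multiplier} for $Z$ assigns to each $z\in Z\setminus\{0\}$ a number $c_z$ of
modulus one such that $a_z:=\re(\bar c_z/z)>0$ and
\begin{equation}\label{eq:mult}
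|c_z+\bar c_{z'}|^2\le4a_za_{z'}\quad\text{for all }z,z'\in Z\setminus\{0\}.
\end{equation}
\end{defn}

A node $y=zu$ satisfies the IQC $\re(\bar c_z\bar yu)\ge a_z|y|^2$. The next lemma says
that \eqref{eq:mult} gives the complementary IQC for all couplings at once.

\begin{lem}\label{lem:iqc}
Let $Z$ have a multiplier, let $D=\diag(z_i)$ with $z_i\in Z\setminus\{0\}$, and put
$C=\diag(c_{z_i})$. For every coupling $A$ and every vector $x$,
\begin{equation}\label{eq:iqc}
\re x^*C^*(D^{-1}-A)x\ge(1-\rho(A))\sum_i a_{z_i}|x_i|^2 .
\end{equation}
In particular, $Z$ is safe.
\end{lem}

\begin{pf}
Abbreviate $c_i=c_{z_i}$ and $a_i=a_{z_i}$. Since $A$ is real and symmetric,
\begin{align*}
\re x^*C^*Ax&=\tfrac12\sum_{i,k}A_{ik}(\bar c_i+c_k)\bar x_ix_k\\
&\le\sum_{i,k}A_{ik}\sqrt{a_i}\,|x_i|\sqrt{a_k}\,|x_k|\\
&\le\rho(A)\sum_ia_i|x_i|^2 .
\end{align*}
Also $\re x^*C^*D^{-1}x=\sum_i a_i|x_i|^2$. \hfill$\qed$
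\end{pf}

\begin{thm}\label{thm:suf}
Every admissible region is safe. A self-inverse body $K$ has a multiplier, and for
diagonal $D$ with entries in $K$ and couplings with $\rho:=\rho(A)<1$,
\begin{equation}\label{eq:bound}
\|(I-DA)^{-1}\|\le1+\frac{\kappa\rho}{1-\rho}\le\frac{\kappa}{1-\rho}.
\end{equation}
\end{thm}

\begin{pf}
Suppose that the entries of $D$ are nonzero and lie in $H_+$, or in $H_-$, and that
$x=DAx$. The imaginary part of $x^*(D^{-1}-A)x=0$ shows that $x_i=0$ whenever $z_i$ is not
real. The other $z_i$ have modulus at most one, so $\|x\|\le\rho(A)\|x\|$ and $x=0$.

Now let $z\in K\setminus\{0\}$. By \eqref{eq:inv} and convexity there is a unit number
$c_z$ with
\[
a_z=\re(\bar c_z/z)\ge\max_{u\in K}\re(\bar c_zu)\ge1/\kappa .
\]
The half-plane $\re(\bar c_zu)\ge a_z$ misses $\inte K$, so its image under inversion lies
in $K$. The closure of this image is the disc with centre $\bar c_z/(2a_z)$ and radius
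$1/(2a_z)$. The maximum of $\re(\bar c_{z'}u)$ on that disc is
\[
\frac{1+\re(c_zc_{z'})}{2a_z}=\frac{|c_z+\bar c_{z'}|^2}{4a_z},
\]
and it cannot exceed $a_{z'}$. This is \eqref{eq:mult}, so $K$ is safe.

Finally, let $(I-DA)x=d$ and $y=x-d=DAx$. Then $y_i=0$ where $z_i=0$, and
$(D^{-1}-A)y=Ad$ on the other nodes. By \eqref{eq:iqc},
$(1-\rho)\|y\|^2/\kappa\le\rho\|y\|\|d\|$, which gives \eqref{eq:bound}. \hfill$\qed$
\end{pf}

\section{Necessity of IQCs}\label{sec:nec}

This section shows that there are no other safe sets. First consider a finite set
$Z=\{z_1,\dots,z_m\}$ of nonzero numbers and write $w_i=1/z_i$. An \emph{edge} is a
quadruple $(i,k,p,q)$ with $1\le i,k\le m$ and $(p,q)\in\Complex^2\setminus\{0\}$. Its
\emph{residual} at level $t\ge0$ is
\[
(w_i|p|^2-t\bar pq)\,e_i+(w_k|q|^2-t\bar qp)\,e_k\in\Complex^m,
\]
where $e_1,\dots,e_m$ is the standard basis. Call $Z$ \emph{balanced at level $t$} if the
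residuals of some nonempty finite family of edges sum to zero. Equivalently, $0$ lies in
the compact convex hull of the residuals with $|p|^2+|q|^2=1$. The set of levels at which
$Z$ is balanced is closed and does not contain $0$. For $\lambda>0$, $Z$ is balanced at
level $t$ exactly when $\lambda Z$ is balanced at level $t/\lambda$.

\begin{lem}\label{lem:bal}
If $Z$ is not balanced at level $t>0$, then $tZ$ has a multiplier. Moreover, $Z$ is safe
if and only if it is not balanced at any level $t<1$.
\end{lem}

\begin{pf}
If $Z$ is not balanced at level $t$, strict separation gives $c\in\Complex^m$ such that,
with $a_i=\re(\bar c_iw_i)$,
\begin{equation}\label{eq:edge}
a_i|p|^2+a_k|q|^2-t\re\big((\bar c_i+c_k)\bar pq\big)>0
\end{equation}
for every edge. Thus $a_i>0$ and $t^2|c_i+\bar c_k|^2<4a_ia_k$. Since
\[
|c_i+\bar c_k|^2\ge|c_i||c_k|\,\Big|\frac{c_i}{|c_i|}+\frac{\bar c_k}{|c_k|}\Big|^2 ,
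\]
the numbers $c_i/|c_i|$ form a multiplier for $tZ$. If this holds for every $t\in(0,1)$,
then all these sets $tZ$ are safe by Lemma~\ref{lem:iqc}, and hence so is $Z$.

Conversely, let a family of edges be balanced at a level $t<1$. Let $X_i^2$, with
$X_i\ge0$, be the sum of $|p|^2$ over the edges starting at $i$ and of $|q|^2$ over those
ending at $i$. Discard the indices with $X_i=0$ and define
\[
H_{ik}:=\frac{t}{X_iX_k}\Big(\sum_{(i,k,p,q)}\bar pq+\sum_{(k,i,p,q)}\bar qp\Big),
\]
where the sums run over the family. Then $H$ is Hermitian and $(HX)_i=w_iX_i$. For a
nonnegative vector $v$,
\[
v^T|H|v\le t\sum_{(i,k,p,q)}\Big(\frac{|p|^2v_i^2}{X_i^2}+\frac{|q|^2v_k^2}{X_k^2}\Big)
=t\|v\|^2,
\]
so $\rho(|H|)\le t$.

It remains to remove the phases of $H$. Choose an even $L\ge4$ with $t<\cos(\pi/L)$ and
put $\varepsilon=e^{2\pi j/L}$. The convex hull of the powers of $\varepsilon$ contains
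the disc of radius $\cos(\pi/L)$. Hence we can write
\[
H_{ik}=\sum_{l\in\mathbb Z_L}A^l_{ik}\varepsilon^l,\qquad
\sum_lA^l_{ik}\le\frac{|H_{ik}|}{\cos(\pi/L)},
\]
with $A^l_{ik}=A^{-l}_{ki}\ge0$, using only $l=0$ or $l=L/2$ when $i=k$. Take nodes
$(i,n)$, $n\in\mathbb Z_L$, carrying the value $z_i$, and join $(i,n)$ to $(k,n+l)$ with
weight $A^l_{ik}$. This is a coupling $A$ with
$\rho(A)=\rho(\sum_lA^l)\le t/\cos(\pi/L)<1$. The vector $x_{(i,n)}=X_i\varepsilon^n$
satisfies $x=DAx$, so $Z$ is not safe. \hfill$\qed$
\end{pf}

The next lemma turns multipliers into a body. It uses polarity with respect to the
indefinite form $\re(\zeta\xi)$ on $\Complex$.

\begin{lem}\label{lem:body}
Let $Z\subset\Complex$ be a set that is not one-sided. Suppose that unit numbers $c_z$
satisfy $a_z\ge0$ and \eqref{eq:mult}. Then they form a multiplier, and $Z$ lies in a
self-inverse body.
\end{lem}

\begin{pf}
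The $c_z$ cannot all equal $j$, or all equal $-j$, since $Z$ would then be one-sided. If
some $a_z=0$, then \eqref{eq:mult} gives $c_{z'}=-\bar c_z$ for every $z'$, including
$z'=z$, which is the excluded case. So all $a_z>0$.

Choose $\zeta_z$ with $\zeta_z^2=c_z/a_z$. Then $\re(\bar\zeta_z^2/z)=1$, and
\eqref{eq:mult} says that $|\re(\zeta_z\zeta_{z'})|\le1$. By Zorn's lemma the $\zeta_z$
lie in a set $B$ that is maximal subject to $|\re(\zeta\xi)|\le1$ for all $\zeta,\xi\in
B$. We claim that $B$ equals
\[
B^\circ:=\{\xi:|\re(\zeta\xi)|\le1\text{ for all }\zeta\in B\}.
\]
Clearly $B\subset B^\circ$. Let $\xi\in B^\circ$ and $q=|\re\xi^2|$. By maximality,
$\xi'=\xi/\max(1,\sqrt q)$ belongs to $B$. If $q>1$, then $|\re(\xi\xi')|=\sqrt q>1$,
which is impossible. So $\xi=\xi'\in B$.

Thus $B$ is closed, convex and symmetric about $0$. If $B$ were contained in a line, then
$B=B^\circ$ would be a whole line, on which $\re\zeta^2=0$. This is again the excluded
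case. Hence $B$ spans the plane, so $B=B^\circ$ is bounded, and therefore also a
neighbourhood of $0$. Define
\[
\gamma(u):=\max_{\zeta\in B}\re(\bar\zeta^2u),\qquad K:=\{u:\gamma(u)\le1\}.
\]
The function $\gamma$ is convex, positively homogeneous and positive for $u\ne0$. It
remains to prove
\begin{equation}\label{eq:gauge}
\gamma(u)\gamma(1/u)=1\qquad(u\ne0).
\end{equation}
Indeed, $K$ is then a self-inverse body, and $\gamma(1/z)\ge1$ gives $z\in K$ for every
nonzero $z\in Z$.

All $\alpha,\beta\in\Complex$ satisfy
\[
(\re\alpha\beta)^2-\re\alpha^2\re\beta^2=(\im\bar\alpha\beta)^2\ge0 .
\]
Taking $\alpha=\bar\zeta\sqrt u$ and $\beta=\bar\xi/\sqrt u$ with $\zeta,\xi\in B$ gives
$\gamma(u)\gamma(1/u)\le1$. For the opposite inequality, normalise $\gamma(u)=1$ and let
$\zeta$ attain the maximum. Differentiating along the segments from $\zeta$ to $\pm\xi$
shows that $|\re(\bar\zeta\bar\xi u)|\le1$ for every $\xi\in B$. Hence $\zeta':=\zeta\bar
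u\in B^\circ=B$, and
\[
\gamma(1/u)\ge\re\big(\overline{\zeta'}^{\,2}/u\big)=\re(\bar\zeta^2u)=1 .
\]
This proves \eqref{eq:gauge}. \hfill$\qed$
\end{pf}

\begin{thm}\label{thm:nec}
Every safe set $Z\subset\Complex$ lies in an admissible region. If $Z$ is not one-sided,
it has a multiplier and lies in a self-inverse body.
\end{thm}

\begin{pf}
The one-sided case follows from \eqref{eq:two}. Otherwise, for each finite subset of
$Z\setminus\{0\}$ and each $t\in(0,1)$, Lemma~\ref{lem:bal} provides unit numbers with
$a_z\ge0$ and $t^2|c_z+\bar c_{z'}|^2\le4a_za_{z'}$ on that subset. These are closed
conditions on a product of circles, and they have the finite intersection property. By
compactness one choice satisfies all of them. Now apply Lemma~\ref{lem:body}.
\hfill$\qed$
\end{pf}

\begin{rem}
Condition \eqref{eq:edge} is a system of $2\times2$ linear matrix inequalities in
$c\in\Complex^m$. The supremum of the $t$ for which it is feasible equals the supremum of
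the $t$ for which $tZ$ is safe. For $m$ component types, the exact margin at one frequency
over networks of all sizes is therefore found by bisection on a second-order cone problem.
\end{rem}

\section{Reduction to chains}\label{sec:chain}

We start with the structure of a balanced family when a multiplier also exists. Give each
edge $(i,k,p,q)$ two \emph{ends} $h$ and $\bar h$, located at $i$ and $k$. When $p,q\ne0$,
assign them the weights and ratios
\[
m_h=|p|^2,\quad\xi_h=q/p,\qquad m_{\bar h}=|q|^2,\quad\xi_{\bar h}=p/q .
\]
Thus $\xi_{\bar h}=1/\xi_h$ and $m_{\bar h}=m_h|\xi_h|^2$.

\begin{lem}\label{lem:tight}
Suppose that a finite set $Z$ of nonzero numbers has a multiplier, and that a family of
edges is balanced at level $1$. Then each edge of the family satisfies
$a_i|p|^2=a_k|q|^2>0$. The ratios of the ends at $i$ lie on the line
$\re(\bar c_i\xi)=a_i$, and their $m$-weighted mean is $w_i$.
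\end{lem}

\begin{pf}
The left side of \eqref{eq:edge} at $t=1$ is nonnegative by \eqref{eq:mult}. Its sum over
the family is zero, so it vanishes for each edge. Equality in the arithmetic--geometric
mean inequality gives
\[
(\bar c_i+c_k)\bar pq=2a_i|p|^2=2a_k|q|^2>0 .
\]
The numbers $\bar c_i\bar pq$ and $c_k\bar pq$ have the same modulus and a positive sum,
so they are conjugate. Each has real part $a_i|p|^2=a_k|q|^2$, which places both ratios on
their lines. The statement about the mean restates the balance condition. \hfill$\qed$
\end{pf}

\begin{thm}\label{thm:chain}
Every chain-safe set is safe.
\end{thm}

\begin{pf}
Suppose not. Then there is a finite set $Z_0$ of nonzero numbers that is chain-safe but
not safe. It is not one-sided, by \eqref{eq:two} and Theorem~\ref{thm:suf}. By
Lemma~\ref{lem:bal}, the least level $t_0$ at which it is balanced lies in $(0,1)$. The
set $Z=t_0Z_0$ is balanced at level $1$ and at no lower level, so it is safe. By
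Theorem~\ref{thm:nec} it has a multiplier and lies in a self-inverse body $K$. Fix a
family of edges for $Z$ that is balanced at level $1$.

\emph{Step 1: splitting into pairs.} By Lemma~\ref{lem:tight}, the ends at $i$ define a
finite measure on a line with mean $w_i$. Such a measure is a finite positive combination
of two-point measures with the same mean. We obtain finitely many \emph{pairs} $(h,h')$ of
ends at a common index $i$, each with numbers $\lambda,a,b>0$ such that
\begin{equation}\label{eq:pair}
w_i=b\xi_h+a\xi_{h'},\qquad a+b=1 .
\end{equation}
A pair contributes $\lambda b$ to $m_h$ and $\lambda a$ to $m_{h'}$, and these
contributions add up to the weights. An end with $\xi_h=w_i$ is paired with itself, with
$a=b=1/2$.

To each pair attach the two M\"obius maps
\[
T(\mu)=\frac{a}{w_i-b\mu},\qquad\tilde T(\mu)=\frac{b}{w_i-a\mu}.
\]
They satisfy $T(\xi_h)=1/\xi_{h'}$, $T'(\xi_h)=b/(a\xi_{h'}^2)$, and the symmetric
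relations for $\tilde T$. Let $\mu\in\inte K$. The point $(w_i-b\mu)/a$ is not in
$\inte K$, since otherwise $w_i$ would be. By \eqref{eq:inv} and the open mapping theorem,
$T$ maps $\inte K$ into itself. Since $K$ is bounded, the image stays away from $0$. The
same holds for $\tilde T$. Let $\mathcal V$ be the set of finite compositions of all these
maps, including the identity.

\emph{Step 2: every ratio is in the closure of $\{V(0):V\in\mathcal V\}$.} Let
$U\subset\inte K$ be an open disc centred at $0$, so small that it misses the images of
$\inte K$ under the finitely many maps $T,\tilde T$. Put $M=\bigcup_{V\in\mathcal V}V(U)$,
a bounded open set, and define
\[
S(\xi):=\int_M\frac{d^2\mu}{|\mu-\xi|^4},\qquad R(\xi):=S(\xi)^{-1/2}\in[0,\infty),
\]
where $d^2\mu$ is area measure. M\"obius maps satisfy
\[
|T(\mu)-T(\xi)|^2=|T'(\mu)||T'(\xi)||\mu-\xi|^2 .
\]
Since $T(M)\subset M\setminus U$, a change of variables gives
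\[
S(T(\xi_h))\ge\frac{S(\xi_h)}{|T'(\xi_h)|^2}+\int_U\frac{d^2\mu}{|\mu-T(\xi_h)|^4}.
\]
Together with the same estimate for $\tilde T$, this yields
\begin{equation}\label{eq:R}
\begin{split}
a|\xi_{h'}|^2R(1/\xi_{h'})&\le bR(\xi_h),\\
b|\xi_h|^2R(1/\xi_h)&\le aR(\xi_{h'}),
\end{split}
\end{equation}
and each inequality is strict unless its right side is zero. Multiply by $\lambda$ and sum
over all pairs to obtain
\[
\sum_hm_h|\xi_h|^2R(\xi_{\bar h})\le\sum_hm_hR(\xi_h).
\]
The two sides are equal, because $m_h|\xi_h|^2=m_{\bar h}$. So no inequality in
\eqref{eq:R} is strict, and $R(\xi_h)=0$ for every end $h$. Then $S(\xi_h)=\infty$, which
forces $\xi_h$ into the closure of $M$. The maps in $\mathcal V$ are uniformly bounded on
$\inte K$, so by Cauchy's estimate they are uniformly Lipschitz near $0$. Shrinking $U$
completes the step.

\emph{Step 3: construction of a chain.} If $\xi_h=w_i$ for every $i$ and every end $h$ at
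$i$, then any edge gives $z_iz_k=1$. Two points of $Z_0$ then have product $t_0^{-2}>1$,
contrary to \eqref{eq:two}.

Otherwise some pair has $\xi_h\ne\xi_{h'}$. These ratios lie on a line that misses $0$, so
they are linearly independent over $\Real$. By \eqref{eq:pair} and Step 2, there are
$V,\tilde V\in\mathcal V$ and $a',b'>0$ such that
\begin{equation}\label{eq:centre}
w_i=b'V(0)+a'\tilde V(0),\qquad a'+b'<1/t_0 .
\end{equation}
Write $V=T_1\circ\dots\circ T_n$ with $T_l(\mu)=a^{(l)}/(w^{(l)}-b^{(l)}\mu)$. Put
$\mu_{n+1}=0$ and $\mu_l=T_l(\mu_{l+1})$, and then $x_0=1$ and $x_l=\mu_lx_{l-1}$. It
follows that $x_1=V(0)$, $x_{n+1}=0$ and
\[
w^{(l)}x_l=a^{(l)}x_{l-1}+b^{(l)}x_{l+1}\qquad(1\le l\le n).
\]
Do the same with $\tilde V$ for negative indices, and use \eqref{eq:centre} at index $0$.
This gives a nonzero solution of $x=D(t_0P)x$, where $D$ has entries in $Z_0$. The matrix
$P$ has positive entries next to the diagonal, zeros elsewhere, and row sums below
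$1/t_0$. Hence $\rho(t_0P)<1$, and a positive diagonal similarity, which commutes with
$D$, turns $t_0P$ into a symmetric chain. This contradicts the chain-safety of $Z_0$.
\hfill$\qed$
\end{pf}

\section{Libraries with the DC gain property}\label{sec:lib}

Assign a \emph{rating} $r_g>0$ to each $g\in\LL$. A network is \emph{within its ratings}
if $\rho(\diag(r_{g_i})A)<1$. Define
\[
Z_\omega:=\{g(j\omega)/r_g:g\in\LL\},\qquad\omega\in[0,\infty].
\]

\begin{thm}\label{thm:main}
For a library $\LL\subset\bS$ with ratings, the following are equivalent.
\begin{enumerate}
\renewcommand{\labelenumi}{\textup{(\roman{enumi})}}
\item Every network from $\LL$ within its ratings is stable.
\item Every chain from $\LL$ within its ratings is stable.
\item Each $Z_\omega$ lies in an admissible region.
\item Each $Z_\omega$ lies in $H_+$ or $H_-$, or has a multiplier.
\end{enumerate}
If $g(0)>0$ and $r_g=g(0)$ for all $g\in\LL$, these statements are equivalent to the DC
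gain property.
\end{thm}

\begin{pf}
Put $\Lambda=\diag(r_{g_i})$, $\hat G=\Lambda^{-1}G$ and
$\hat A=\Lambda^{1/2}A\Lambda^{1/2}$. Then $GA$ is similar to $\hat G\hat A$, and the
network is within its ratings exactly when $\rho(\hat A)<1$. Stability implies that
$\det(I-\hat G(j\omega)\hat A)\ne0$ for $\omega\in[0,\infty]$. So (ii) implies that every
$Z_\omega$ is chain-safe, and Theorems~\ref{thm:chain} and~\ref{thm:nec} give (iii) and
(iv).

Either (iii) or (iv) implies that every $Z_\omega$ is safe, by Theorem~\ref{thm:suf} and
Lemma~\ref{lem:iqc}. For a network within its ratings and $\tau\in[0,1]$, the function
$\det(I-\tau\hat G\hat A)$ then has no zero on $j\Real\cup\{\infty\}$. Its winding number
does not depend on $\tau$ and vanishes at $\tau=0$. The function is therefore invertible
in $\Hinfty$, which proves (i). Clearly (i) implies (ii).

Finally, suppose that $r_g=g(0)$ and $\rho(G(0)A)\ge1$. By the Perron--Frobenius theorem,
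$I-\tau G(0)A$ is singular for $\tau=1/\rho(G(0)A)$. Hence the DC gain property is the
same as (i). \hfill$\qed$
\end{pf}

The homotopy can be dropped for strictly proper components.

\begin{cor}\label{cor:sp}
Let $\LL$ have the DC gain property, and let $[G,A]$ be a network from $\LL$ with
$G(\infty)=0$. Then $[G,A]$ is stable if and only if $\rho(G(0)A)<1$.
\end{cor}

\begin{pf}
If the $n$-node network is stable, the real symmetric matrix
$\left[\begin{smallmatrix}G(\sigma)&I\\I&A\end{smallmatrix}\right]$ is nonsingular for all
$\sigma\in[0,\infty]$. It has $n$ negative eigenvalues at $\sigma=\infty$, and hence at
$\sigma=0$. As $G(0)>0$, the Schur complement $A-G(0)^{-1}$ is negative definite, so
$\rho(G(0)A)<1$. The converse is part of the DC gain property. \hfill$\qed$
\end{pf}

Call a library \emph{time-scale invariant} if it contains $g(\lambda s)$ whenever it
contains $g$ and $\lambda>0$. For an admissible region $K$, let $\LL(K)$ consist of the
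$g\in\bS$ such that $g(0)>0$ and $g(j\omega)/g(0)\in K$ for all $\omega\in(0,\infty]$.

\begin{thm}\label{thm:max}
Let $K$ range over the self-inverse bodies and $H_-$. The libraries $\LL(K)$ are distinct.
Each has the DC gain property and loses it when any further $g\in\bS$ with $g(0)>0$ is
added. Every time-scale invariant library with the DC gain property is contained in one of
them.
\end{thm}

\begin{pf}
Theorem~\ref{thm:main} shows that $\LL(K)$ has the property. Let $\LL$ be time-scale
invariant with the property. Then $Z_\omega$ is the same for all $\omega\in(0,\infty)$,
and $Z_\infty\subset[-1,1]$ by \eqref{eq:two}. Hence $\LL\subset\LL(K)$ for an admissible
region $K$. Integrating $g(s)/s$ around quarter annuli gives, for $g\in\LL(H_+)$,
\[
0\le\frac2\pi\int_0^\infty\im g(j\omega)\,\frac{d\omega}{\omega}=g(\infty)-g(0)\le0 .
\]
So $\LL(H_+)$ contains only constants, and $H_+$ can be omitted.

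Next let $K$ be a body, $z\in\inte K$ and $\omega_0>0$. We construct $g\in\LL(K)$ with
$g(0)=1$ and $g(j\omega_0)=z$. Put $\psi(s)=1/(1+s^\alpha)$, $b(s)=\psi(s/\delta)$ and
\begin{align*}
f(s)&=\frac{2\omega_0s}{(s+\omega_0)^2}\,\psi\Big(\frac{s-j\omega_0}{\delta}\Big),\\
g(s)&=b(s)+\eta f(s)+\overline{\eta f(\bar s)} .
\end{align*}
The values of $\psi$ lie in a lens with vertices $0$ and $1$ and opening angle
$\alpha\pi$. Fix $\alpha>0$ so small that $z$ times this lens lies in $\inte K$, and that
the lens lies in the convex hull of $1$ and the disc $|u|\le1/(2\kappa)$. Then $K$
contains the disc about $b(j\omega)$ of radius
\[
\frac{|1-b(j\omega)|}{4\kappa}\ge\frac{\min\{1,(\omega/\delta)^\alpha\}}{8\kappa}.
\]
For small $\delta$ there is an $\eta$ with $g(j\omega_0)=z$, and $\eta\to z$ as
$\delta\to0$. On a sufficiently small fixed interval about $\omega_0$, $g(j\omega)$ is
then close to $z$ times the lens, and so lies in $K$. At the other positive frequencies,
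$|f(\pm j\omega)|=O(\delta^\alpha\min\{1,\omega\})$. So $g(j\omega)\in K$ there too when
$\delta$ is small.

For $K=H_-$, the modes $1/(1+2\zeta s/\Omega+s^2/\Omega^2)$ with $\zeta,\Omega>0$ belong
to $\LL(K)$. Their inverses at $j\omega_0$ take every value $w$ with $\re w<1$ and
$\im w>0$. These two constructions show that the libraries are distinct.

Finally, let $g\notin\LL(K)$ and $z=g(j\omega_0)/g(0)\notin K$. If $z$ is real, as it is
when $\omega_0=\infty$, then $z^2>1$. Otherwise the constructions give a member of
$\LL(K)$ whose normalised value at $j\omega_0$ is $\lambda/z$ for some $\lambda>1$. In
both cases \eqref{eq:two} fails for the enlarged library. \hfill$\qed$
\end{pf}

\begin{rem}
For a network from $\LL(K)$ with $K$ a body and $\rho=\rho(G(0)A)<1$, the bound
\eqref{eq:bound} gives $\|(I-\hat G\hat A)^{-1}\|_\infty\le\kappa/(1-\rho)$. The value at
DC is $1/(1-\rho)$. So the DC gains also determine this closed-loop norm up to the factor
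$\kappa$, whatever the size of the network.
\end{rem}

\section{Reconciliation with existing results}\label{sec:rec}

The library $\LL(H_-)$ contains all strictly negative imaginary $g\in\bS$ with $g(0)>0$
and $|g(\infty)|\le g(0)$. For two such systems in feedback, Theorem~\ref{thm:main}
returns the DC gain condition of~\citep{LanPet08,KPR18}. Those papers are more general in
other directions, since they allow matrix-valued systems, and \citep{KPR18} also considers
poles on the imaginary axis and a separate instantaneous gain condition. The unit disc,
$\varphi=0$ in Proposition~\ref{prop:par}, gives the positively dominated systems
of~\citep{Ran15}, which satisfy $|g(j\omega)|\le g(0)$.

The next result shows which regions survive when either assumption on the coupling is
dropped. Its second part allows matrix-valued components. It is an elementary losslessness
statement of the same type as those in~\citep{MSF97}, included for comparison.

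\begin{prop}\label{prop:other}
\textup{(a)} Let $Z\subset\Complex$. The matrix $I-DA$ is nonsingular for all diagonal $D$
with entries in $Z$ and all entrywise nonnegative $A$ with $\rho(A)<1$ if and only if $Z$
lies in the closed unit disc.

\textup{(b)} Let $\mathcal Z$ be a set of square matrices. The matrix $I-DA$ is
nonsingular for all block diagonal $D$ with blocks in $\mathcal Z$ and all real symmetric
$A$ with $\rho(A)<1$ if and only if one of the following holds.
\begin{enumerate}
\item There is a real $\lambda$ with $I-F^*F+\lambda j(F-F^*)\ge0$ for all
$F\in\mathcal Z$.
\item For one choice of sign, all $F\in\mathcal Z$ satisfy $\pm j(F-F^*)\ge0$, and
$\|Fu\|\le\|u\|$ on $\ker(F-F^*)$.
\end{enumerate}
\end{prop}

\begin{pf}
(a) Sufficiency follows from $|DA|\le A$. If $|z|>1$, then $1/z$ is a nonnegative
combination of $L$th roots of unity with total weight below one, for large $L$. It is thus
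an eigenvalue of a nonnegative circulant matrix with spectral radius below one.

(b) Consider the convex cone generated by the numbers
\[
q=\|u\|^2-\|Fu\|^2-2j\im(u^*Fu),\qquad F\in\mathcal Z .
\]
It meets $(-\infty,0)$ exactly when there are $D$, $u$ and $y=Du$ with $u^*y$ real and
$\|u\|<\|y\|$. A singular $I-DA$ gives such vectors, with $u=Ay$. Conversely, given such
vectors, a scaled reflection is a Hermitian $H$ with $\|H\|<1$ and $Hy=u$. The real
symmetric matrix
$\left[\begin{smallmatrix}\re H&-\im H\\ \im H&\re H\end{smallmatrix}\right]$ maps
$(y,-jy)$ to $(u,-ju)$, and so gives a singular loop with two copies of $D$.

If the cone misses $(-\infty,0)$, separation gives $(\alpha,\beta)\ne0$ with $\alpha\ge0$
and $\alpha\re q+\beta\im q\ge0$ on the cone. The case $\alpha>0$ is (1). If $\alpha=0$,
the real generators must also be nonnegative, which is (2). Conversely, each of (1) and
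(2) keeps the cone off $(-\infty,0)$. \hfill$\qed$
\end{pf}

For scalars, (1) describes the discs whose boundaries pass through $\pm1$, and (2)
describes $H_\pm$. Thus directed coupling leaves only the unit disc, and signed coupling
leaves a one-parameter family of discs with the half-planes as limits. In these cases one
IQC is shared by all components. The other self-inverse bodies rely on both the symmetry
and the nonnegativity of the coupling.

\section{Examples}\label{sec:ex}

\subsection{Resonances, notches and delays in one library}

Let $K$ be the convex hull of the discs
\[
D_1:\ |z-\tfrac12|\le\tfrac12,\qquad D_2:\ |z+\tfrac12+j\sqrt2|\le\tfrac32 .
\]
Its boundary consists of two segments and two arcs. One segment joins $1$ to $1-j\sqrt2$,
and its inverse is the arc on $\partial D_1$. The other joins $-1$ to $(1+j\sqrt2)/3$, and
its inverse is the arc on $\partial D_2$. So $K$ is a self-inverse body with $\kappa=3$.
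Its upper half lies in the convex hull of $D_1$ and $-1$, hence in the unit disc and in
the set $(\im z)^2\le1-\re z$.

Consider all time scalings of
\[
\frac{1}{s^2+2\zeta s+1},\qquad\frac{s^2+1}{s^2+s+1},\qquad\frac{e^{-Ts}}{s+1},
\]
with $\zeta\ge1/2$ and $0\le T\le2/3$. Write $w=1/g(j\omega)$ for $\omega>0$. For the
first family, $\im w>0$ and $(\im w)^2\ge1-\re w$, so $w\notin\inte K$. The Nyquist plot
of the second is $\partial D_1$. For the third, either $|w|\ge3$, or $|w|>1$ and
\[
0<\arg w<\arctan\sqrt8+\tfrac23\sqrt8<\pi ,
\]
and again $w\notin\inte K$. By \eqref{eq:inv} the library lies in $\LL(K)$. It has the DC
gain property, and the normalised closed-loop norm is at most $3/(1-\rho)$.

The notch is not negative imaginary, and the mode with $\zeta=1/2$ is not positively
dominated. The only disc through $\pm1$ that contains $\partial D_1$ is the unit disc, so
a shared IQC of the form in Proposition~\ref{prop:other} would require
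$\zeta\ge1/\sqrt2$. The threshold $\zeta=1/2$ is exact. For smaller $\zeta$ the inverse
response of the mode enters $\inte D_1$ at low frequencies, and together with a suitably
scaled notch it violates \eqref{eq:two}.

\subsection{Safety cannot be tested on a bounded number of types}

For $N\ge2$ let $a=\cos(\pi/2N)$, $\theta_k=(4k+1)\pi/(2N)$ and
\[
Z=\{e^{-j\theta_k}/a:k\in\mathbb Z_N\}.
\]
The numbers $c_k=e^{j\theta_k}$ form a multiplier with all $a_k=a$, because
$|\cos((\theta_k+\theta_l)/2)|\le a$. So $Z$ is safe, although it lies outside the unit
disc. We show that, for small $\epsilon>0$, the set $(1+\epsilon)Z$ is not safe while all
its proper subsets are.

With $\varepsilon=e^{j\pi/N}$, the point $w_k$ is the midpoint of the chord from
$\varepsilon^{2k}$ to $\varepsilon^{2k+1}$. For each $2N$th root of unity $\xi$, take the
edge with $(p,q)=(1,\xi)$ from the chord containing $\xi$ to the chord containing $1/\xi$.
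This family is balanced at level $1$, so $(1+\epsilon)Z$ is not safe by
Lemma~\ref{lem:bal}.

In any family balanced at level $1$, Lemma~\ref{lem:tight} shows that the ratios at $k$
have modulus one and lie on the $k$th chord. They are therefore its endpoints, and both
occur. Their inverses belong to the chords $-k$ and $-k-1$. The set of indices used is
thus invariant under $k\mapsto-k$ and $k\mapsto-k-1$, and so is all of $\mathbb Z_N$.
Hence no proper subset of $Z$ is balanced at a level $t\le1$. By closedness the same is
true up to some level above $1$, which proves the claim. Consequently, no criterion that
only examines a bounded number of component values at a time can be exact.

\section{Conclusions}

For stable scalar components and undirected cooperative coupling, the classes with a DC
gain stability condition have been determined. Negative imaginary and positively dominated
systems are two members of a family indexed by the self-inverse convex bodies and a
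half-plane. IQCs with component-dependent multipliers are exact for these networks, and
any instability within the ratings already occurs in a chain. Matrix-valued components
under cooperative coupling, components with poles on the imaginary axis, and nonlinear
components are not covered by the classification and remain to be studied.

\end{document}
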